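# The Query Complexity of Time-Limited and Frequency-Limited $\mathcal H_2$-Optimal Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected nonlinear least squares method of Hokanson and Magruder builds $\mathcal H_2$-optimal reduced order models from few transfer function evaluations. We determine how far this economy extends when the norm is limited to a time window or a frequency band. We consider real single-input single-output systems and a fixed reduced order. We ask for the worst-case cost, over a small $\mathcal H_2$ ball, of locating a stable nondegenerate local minimizer to accuracy $\epsilon$. For the window $[0,\tau]$, the optimal deterministic cost is $(1+o(1))\tau\Gamma^2/(2\pi^2\epsilon^2)$ evaluations, where $\Gamma$ is an explicit sensitivity constant. The optimal randomized cost has order $1/\epsilon$. For a band with $J$ positive edges, both costs are $(1+o(1))(J/\pi^2)\log^2(1/\epsilon)$. The upper bounds use nonadaptive samples. The lower bounds hold even for adaptive algorithms that perform arbitrary shifted linear solves with a state-space realization, whose dimension is unrestricted.

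## 1. Introduction

When a full order model (FOM) is large, the cost of building a reduced order model (ROM) is governed by how often the FOM must be queried. We describe a system by its real impulse response $h\in L^2(0,\infty)$ or by its transfer function $H$, the Laplace transform of $h$. These transfer functions form the real Hilbert space $\mathcal H_2$, with

$$\langle F,G\rangle=\int_0^\infty fg\,dt=\frac1{2\pi}\int_{-\infty}^\infty \overline{F(i\omega)}G(i\omega)\,d\omega .$$

Hokanson and Magruder [10] minimize the $\mathcal H_2$ error by projecting onto a span of reproducing kernels. For a ROM of order $r$ with simple poles, they show that $3r$ suitably placed samples enforce the optimality conditions to arbitrary accuracy [10, Thms. 4.1, 4.2]. They suggest that the framework may serve related reduction problems.

Here we study two standard related problems. They replace the inner product by

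$$\langle F,G\rangle_W=\int_0^\tau fg\,dt\qquad\text{or}\qquad \langle F,G\rangle_W=\frac1{2\pi}\int_\Omega \overline{F(i\omega)}G(i\omega)\,d\omega .$$

We call the first *time-limited* and the second *frequency-limited*. The band $\Omega=-\Omega$ is a finite union of disjoint compact intervals of positive length, with $J\ge1$ positive endpoints. A low-pass band has $J=1$.

### 1.1. Space of ROMs

We fix $r$ and write $G_\theta=p/q$, where $q$ is monic of degree $r$ with roots in the open left half plane and $\deg p<r$. The vector $\theta\in\mathbb R^{2r}$ holds the coefficients. The objective is

$$\Phi_H(\theta)=\tfrac12\|H-G_\theta\|_W^2 .$$

**Assumption.** For some $H_0\in\mathcal H_2$, the objective $\Phi_{H_0}$ has a stationary point $\theta_0$ with positive definite Hessian and with $p,q$ coprime.

This holds, for example, whenever $H_0$ is close enough to a stable system of order exactly $r$. We fix a small closed ball $\Theta$ about $\theta_0$ and a small ball

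$$\mathcal U=\{H:\|H-H_0\|\le\eta\},$$

as specified in subsection 2.1. For $H\in\mathcal U$, the objective has a unique minimizer $\theta(H)$ in $\Theta$. The task is to approximate $G(H):=G_{\theta(H)}$.

### 1.2. Access to the FOM

We consider two kinds of queries, both in exact arithmetic.

- *Evaluations.* A query returns $H(\mu)$ for a chosen $\mu$ with $\operatorname{Re}\mu>0$. The value at $\bar\mu$ is then free.
- *State-space queries.* The FOM is a stable real system $(A,b,c)$ of any finite dimension, with $b,c$ known. A query returns one of $(\mu I-A)^{-1}x$, $(\mu I-A^\top)^{-1}x$, $Ax$, or $A^\top x$. The algorithm chooses the complex vector $x$ and the point $\mu$ outside the spectrum.

Queries may be adaptive, and all other computation is free. Let $e_n$ be the infimum, over deterministic algorithms using at most $n$ queries, of the worst error $\|\widehat G-G(H)\|_W$ over inputs with $H\in\mathcal U$. Here $\widehat G$ is the output. We define $e_n^{\rm ran}$ in the same way for randomized algorithms, using the expected error.

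One solve supplies one evaluation, and each further derivative costs one more solve. It therefore suffices to prove upper bounds for evaluations and lower bounds for state-space queries.

### 1.3. Results

Let $\Lambda(H)$ be the Hessian of $\Phi_H$ at $\theta=\theta(H)$. For the time-limited problem, define

$$\gamma(H)=\big\|\nabla G_\theta^\top\Lambda(H)^{-1}\nabla g_\theta(\tau)\big\|_W,\qquad \Gamma=\sup_{H\in\mathcal U}\gamma(H)\sqrt{\eta^2-\|H-H_0\|^2},$$

where gradients are taken in $\theta$. We show below that $\Gamma>0$.

**Theorem 1.1.** *For the time-limited problem of subsection 1.1, with either kind of query,*

$$e_n=(1+o(1))\frac{\Gamma}{\pi}\sqrt{\frac{\tau}{2n}},\qquad e_n^{\rm ran}\asymp\frac1n .$$

**Theorem 1.2.** *For the frequency-limited problem of subsection 1.1, with either kind of query, both $e_n$ and $e_n^{\rm ran}$ equal*

$$\exp\big(-(\pi+o(1))\sqrt{n/J}\,\big).$$

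Thus the state-space access used by methods such as IRKA [9] improves neither the constant in the first formula nor the exponent in the last. The reason is that a system can conceal a matrix of which each solve reveals very little.

**Lemma 1.3.** *Let $H_1\in\mathcal H_2$ be rational, and let $\varphi$ be a vector of $M$ rational elements of $\mathcal H_2$. The systems*

$$H_\Xi=H_1+\varphi^\top\Xi\varphi,\qquad \Xi\in\mathbb R^{M\times M},$$

*have stable realizations with $b,c$ independent of $\Xi$. Each state-space query to these realizations can be answered from two products $\Xi y$ or $\Xi^\top y$, with real vectors $y$ determined by the query.*

*Proof.* Write $\varphi(z)=C_1(zI-A_1)^{-1}b_1$ with $A_1$ stable. Then $\varphi^\top\Xi\varphi$ is realized by

$$A=\begin{bmatrix}A_1^\top&C_1^\top\Xi C_1\\0&A_1\end{bmatrix},\qquad b=\begin{bmatrix}0\\b_1\end{bmatrix},\qquad c=\begin{bmatrix}b_1\\0\end{bmatrix}.$$

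Take the direct sum with a fixed realization of $H_1$. A product with $A$, or a block back substitution, applies $\Xi$ to one complex vector that does not depend on $\Xi$. Split this vector into real and imaginary parts. Transposed queries use $\Xi^\top$ in the same way. ∎

## 2. Properties of the Limited Problems

Throughout, $n$ is large and $\ell=\lceil n^{2/3}\rceil$. Constants and error terms may depend on the fixed problem, but not on $H\in\mathcal U$ or on the algorithm.

### 2.1. Sensitivity of the Minimizer

Choose $\Theta$ so that its models are stable and coprime and $\nabla^2\Phi_{H_0}$ is positive definite on it. The first and second partial derivatives of $G_\theta$, for $\theta\in\Theta$, form a compact set $\mathcal D\subset\mathcal H_2$. Put

$$|F|_*=\max_{D\in\mathcal D}|\langle F,D\rangle_W| .$$

Adding $F$ to $H$ changes the gradient and Hessian of $\Phi_H$ by $O(|F|_*)$. Hence there is $\delta>0$ such that, whenever $|H-H_0|_*\le2\delta$, the objective is uniformly strongly convex on $\Theta$ with an interior minimizer $\theta(H)$. We take any $\eta>0$ for which $|H-H_0|_*\le\delta$ on $\mathcal U$.

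By analyticity, $\|\cdot\|_W$ is a norm on rational functions. Coprimeness makes $\theta\mapsto G_\theta$ injective with linearly independent partial derivatives. By compactness,

$$\|G_\theta-G_{\theta'}\|_W\asymp|\theta-\theta'|\quad\text{on }\Theta. \tag{2.1}$$

If $q(\lambda)=0$, the span of the components of $\nabla g_\theta$ contains $\operatorname{Re}e^{\lambda(t-\tau)}$. Thus $\nabla g_\theta(\tau)\ne0$ and $\gamma(H)>0$.

**Lemma 2.1.** *Let $H\in\mathcal U$, $\theta=\theta(H)$, and $|F|_*\le\delta$. With $\beta=\langle F,\nabla G_\theta\rangle_W$,*

$$G(H+F)-G(H)=\nabla G_\theta^\top\Lambda(H)^{-1}\beta+O(|F|_*|\beta|).$$

*Proof.* We have $\nabla\Phi_{H+F}(\theta)=-\beta$. Therefore $\Delta=\theta(H+F)-\theta$ satisfies $\widetilde\Lambda\Delta=\beta$, where $\widetilde\Lambda$ is the mean Hessian of $\Phi_{H+F}$ on the segment joining the minimizers. Strong convexity gives $|\Delta|=O(|\beta|)$. The third derivatives of $\Phi_H$ are uniformly bounded, so $\widetilde\Lambda=\Lambda(H)+O(|F|_*)$. Now expand $G_{\theta+\Delta}$ to first order. ∎

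### 2.2. Projectors

Let $\boldsymbol\mu$ be a finite subset of the right half plane, closed under conjugation. As in [10], let $P$ be the orthogonal projector onto the span of the kernels $v[\mu](z)=(z+\bar\mu)^{-1}$, $\mu\in\boldsymbol\mu$. The samples of $H$ on $\boldsymbol\mu$ determine $PH$, and $(I-P)H$ vanishes on $\boldsymbol\mu$.

We always include $2\ell$ distinct *auxiliary points* from $[1,2]$. For $x\in[1,2]$, the Blaschke factor

$$b_x(z)=\frac{z-x}{z+x}$$

has modulus uniformly below one on each compact subset of the right half plane. A function of bounded norm that vanishes at $\ell$ auxiliary points is therefore $O(e^{-c\ell})$ on such a set. In particular, $(I-P)F\to0$ weakly for fixed $F$. Since $I-P$ is an orthogonal projector, the convergence holds in norm.

## 3. Existing Results

We know of no earlier lower bound on the number of queries needed for either limited problem. Our proofs draw on three lines of work.

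### 3.1. Limited Model Reduction

Gawronski and Juang [6] introduced time- and frequency-limited balancing. Optimality conditions and algorithms appear in [8, 17] for the time-limited $\mathcal H_2$ error and in [14] for the frequency-limited error. The state-space formulas involve a matrix exponential or logarithm, which large-scale methods must approximate; see, e.g., [11]. Methods that start from impulse response data, such as [15], use a different oracle and are not covered here.

### 3.2. Rational Approximation and Quadrature

Glover, Lam, and Partington [7] bounded the $L^2$ error of rational approximations to delay systems using Hankel singular values. That idea, and the order $n^{-1/2}$ associated with a jump, come from their work. For recent bounds on discrete delays, see [3].

Andersson [1] found the sharp root-exponential rate of quadrature in Hardy spaces. Lemma 4.2 is a version of his upper bound, with points graded in the manner of Ganelius [5]. Lemma 5.3 uses Newman's averaging argument [13]. Lemma 4.1 analyzes the Fourier series method for Laplace inversion [4].

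These results concern one known function or functional. Here we treat the nonlinear reduction problem, match the time-limited constant, and allow both randomization and arbitrary solves.

### 3.3. Randomized Algorithms

Sampling the remainder of a deterministic approximation goes back to Bakhvalov [2], as does proving lower bounds by averaging over inputs. Hutch++ [12] obtains a similar quadratic gain for trace estimation. Conditioning a Gaussian matrix on adaptive matrix-vector products is also an established technique; see [16]. Lemma 1.3 makes it available for model reduction.

## 4. Upper Bounds: Choosing the Interpolation Points

Our deterministic algorithms sample $H$ on a fixed set and solve the projected problem

$$\min_{\theta\in\Theta}\|PH-G_\theta\|_W. \tag{4.1}$$

Unlike the method of [10], this projects only the FOM. The points do not depend on $H$ or $r$.

### 4.1. Time-Limited Problem

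We use equispaced points on a vertical line that moves slowly to the right.

**Lemma 4.1.** *Fix $L>\tau$ and $0<\alpha<1/2$, and set $a=(\alpha/\tau)\log n$. Let $\boldsymbol\mu$ contain $2a$ and $a+2\pi ij/L$ for $|j|\le n$. If $f$ vanishes after $\tau$ and $\|f\|_{C^2[0,\tau]}\le1$, then, uniformly in $f$,*

$$\|(I-P)F\|\le(1+o(1))\frac{|f(\tau)|}{\pi}\sqrt{\frac L{2n}}+O(\epsilon_n),\qquad \epsilon_n=n^{\alpha-3/2}\log n+n^{-\alpha L/\tau}.$$

The proof is deferred to the appendix. With the auxiliary points, these samples cost $n+2+2\ell=(1+o(1))n$ evaluations.

Let $S$ be the transform of the indicator of $[0,\tau]$, and let $E=(I-P)S$. We have $E\ne0$ because $S$ is not rational. Apply the lemma to $(d-d(\tau))1_{[0,\tau]}$, where $d$ is the impulse response of $D\in\mathcal D$. This gives

$$\langle F,D\rangle_W=d(\tau)\langle F,E\rangle+O(\epsilon_n\|F\|)\qquad\text{whenever }PF=0. \tag{4.2}$$

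To leading order, the samples miss only the single number $\langle H,E\rangle$.

*Proof of the deterministic upper bound in Theorem 1.1.* Choose $\tau/(2L)<\alpha<1/2$. Then $\epsilon_n=o(n^{-1/2})$ and

$$\|E\|\le(1+o(1))\pi^{-1}\sqrt{L/(2n)} .$$

Lemma 2.1 and (4.2) give

$$\|G(PH)-G(H)\|_W\le\gamma(H)\,\|(I-P)H\|\,\|E\|+o(n^{-1/2}).$$

Put $H_c=H_0+P(H-H_0)\in\mathcal U$. Since $(I-P)H_0\to0$,

$$\|(I-P)H\|\le\|H-H_c\|+o(1)\le\sqrt{\eta^2-\|H_c-H_0\|^2}+o(1).$$

By (4.2), $|H-H_c|_*\to0$ uniformly. Hence $\theta$, $\Lambda$, and $\gamma$ differ by $o(1)$ between $H$ and $H_c$. The error is therefore at most $\Gamma\|E\|+o(n^{-1/2})$. Let $n\to\infty$ and then $L\downarrow\tau$. ∎

### 4.2. Random Samples

We now estimate the missing number by Monte Carlo sampling.

*Proof of the randomized upper bound in Theorem 1.1.* Take $L=4\tau$ and $\alpha=1/3$. Then $\epsilon_n=o(1/n)$ and $\|E\|=O(n^{-1/2})$.

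The impulse response of $E$ decays exponentially. We can thus choose $\sigma>0$, depending on $n$, so that $Z:=\|E(\cdot-\sigma)\|\le2\|E\|$. By Plancherel's theorem,

$$\langle H,E\rangle=\frac1{2\pi}\int H(\sigma+i\omega)\overline{E(-\sigma+i\omega)}\,d\omega .$$

Draw $\omega$ with density $|E(-\sigma+i\omega)|^2/(2\pi Z^2)$. The variable

$$Z^2\operatorname{Re}\frac{H(\sigma+i\omega)}{E(-\sigma+i\omega)}$$

has mean $\langle H,E\rangle$ and second moment at most $Z^2\|H\|^2$. The average $y$ of $n$ independent copies satisfies

$$\mathbb E\,|y-\langle H,E\rangle|^2\le4\|E\|^2\|H\|^2/n=O(n^{-2}).$$

Solve (4.1) with $\widehat H=PH+yE/\|E\|^2$ in place of $PH$. The difference $F=\widehat H-H$ satisfies

$$PF=0,\qquad \langle F,E\rangle=y-\langle H,E\rangle,\qquad \|F\|\le\|H\|+|\langle F,E\rangle|/\|E\|.$$

Hence (4.2) gives $\mathbb E|F|_*=O(1/n)$. The error is $O(|F|_*)$: this follows from Lemma 2.1 if $|F|_*\le\delta$, and from compactness of $\Theta$ otherwise. The algorithm uses $O(n)$ evaluations. ∎

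### 4.3. Frequency-Limited Problem

Here the points cluster at the band edges. The next lemma is also proved in the appendix.

**Lemma 4.2.** *As $\kappa\to\infty$, there are sets $X\subset(0,1)$ of $(1+o(1))\kappa^2/\pi^2$ points with the following property. Every $F$ in the complex Hardy space $H^2$ of the right half plane that vanishes on $X$ satisfies*

$$\Big|\int_0^1F(x)\,dx\Big|\le e^{-\kappa+o(\kappa)}\|F\| .$$

*Proof of the upper bound in Theorem 1.2.* Sample at the auxiliary points and on $i\omega+X$ for each endpoint $\omega$ of $\Omega$. The cost is $J|X|+2\ell$, so a budget of $n$ allows $\kappa=(\pi-o(1))\sqrt{n/J}$.

Write $(I-P)H=BF$, where $B$ is the Blaschke product of $\ell$ of the auxiliary points. Then $\|F\|\le\|H\|$, and $F$ vanishes at all the other sample points. For $D\in\mathcal D$, we must estimate the integral of $F(z)B(z)D(-z)$ over $i\Omega$.

The sum of the principal parts of $B(z)D(-z)$ in the right half plane is a Cauchy integral over a fixed contour around its poles there. As $B=O(e^{-c\ell})$ on that contour, the sum is $O(e^{-c\ell})$ on the imaginary axis. Subtracting it leaves a function $R$ that is analytic and uniformly bounded in the right half plane.

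It remains to integrate $FR$. Replace each segment of $i\Omega$ by the other three sides of the rectangle of width one to its right. The horizontal sides contribute at most $e^{-\kappa+o(\kappa)}$ by Lemma 4.2. The vertical side contributes $O(e^{-c\ell})$, because $F$ vanishes at $\ell$ auxiliary points.

Since $\ell/\kappa\to\infty$, we obtain $|(I-P)H|_*\le e^{-\kappa+o(\kappa)}$. Lemma 2.1 completes the proof. ∎

## 5. Lower Bounds: Constructing Hard Full Order Models

We use the systems of Lemma 1.3, and give the algorithm the products with $\Xi$ and $\Xi^\top$ outright. After $n$ queries, let $\Pi_R$ project onto the orthogonal complement of the vectors multiplied by $\Xi$. Define $\Pi_L$ likewise for $\Xi^\top$. Adding a matrix of the form $\Pi_LY\Pi_R$ to $\Xi$ changes no answer.

For $D\in\mathcal H_2$, define $K(D)_{ij}=\langle\varphi_i\varphi_j,D\rangle_W$, so that

$$\langle\varphi^\top\Xi\varphi,D\rangle_W=\operatorname{tr}\big(K(D)^\top\Xi\big).$$

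Let $\operatorname{dist}_k(K)$ be the Frobenius distance from $K$ to the matrices of rank at most $k$. The kernels of $\Pi_L$ and $\Pi_R$ have total dimension at most $2n$. Thus $K-\Pi_LK\Pi_R$ has rank at most $2n$, and

$$\|\Pi_LK\Pi_R\|_{\rm F}\ge\operatorname{dist}_{2n}(K). \tag{5.1}$$

### 5.1. Gaussian Systems

**Lemma 5.1.** *Let $\varphi$ be as in Lemma 1.3, and put $N^2=\sum_{i,j}\|\varphi_i\varphi_j\|^2$. Let $D_\theta=y(\theta)^\top\nabla G_\theta$ for a fixed continuous function $y$. Then, for state-space queries,*

$$e_n^{\rm ran}\ge\frac cN\min_{\theta\in\Theta}\operatorname{dist}_{2n}\big(K(D_\theta)\big),$$

*where $c>0$ is independent of $n$ and $\varphi$.*

*Proof.* Denote the minimum by $\Delta$. Choose a rational $H_1$ within $\eta/2$ of $H_0$. Give $\Xi$ independent centered Gaussian entries of standard deviation $s=\eta/(4N)$. Then $\mathbb E\|\varphi^\top\Xi\varphi\|^2=\eta^2/16$, so $H=H_\Xi$ lies in $\mathcal U$ with probability at least $3/4$.

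Fix the algorithm's random seed. Let $\hat\theta\in\Theta$ minimize $\|\widehat G-G_\theta\|_W$. If $H\in\mathcal U$, then $\nabla\Phi_H(\theta(H))=0$, and (2.1) gives

$$|\langle H-G_{\hat\theta},D_{\hat\theta}\rangle_W|\le C|\hat\theta-\theta(H)|\le C'\|\widehat G-G(H)\|_W. \tag{5.2}$$

Conditional on the revealed products, $\Xi$ is a known matrix plus $\Pi_L\Xi'\Pi_R$, where $\Xi'$ is a fresh copy of $\Xi$. This follows by induction: each product reveals one orthogonal component of the remaining Gaussian matrix, and the other component is independent of it.

The point $\hat\theta$ is determined by these products. The inner product in (5.2) is therefore conditionally Gaussian, with standard deviation at least $s\Delta$ by (5.1). Whatever its mean, its modulus is at least $s\Delta/2$ with probability at least $3/5$.

Hence, with probability at least $1/3$, we have $H\in\mathcal U$ and an error of at least $s\Delta/(2C')$. Averaging over the seed proves the claim. ∎

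### 5.2. Time-Limited Problem

Let $\nu_j=(j-\frac12)\pi/\tau$. The functions $u_j(t)=\sqrt{2/\tau}\cos\nu_jt$ are orthonormal on $[0,\tau]$. Extend them by zero, and let $\varphi$ collect their transforms for $\ell<j\le M$.

**Lemma 5.2.** *This family has the following properties.*

1. *$\|\varphi^\top\Xi\varphi\|\le\sqrt\tau\,\|\Xi\|_{\rm F}$ and $N^2\le\tau M$.*
2. *As $n\to\infty$, $\varphi^\top\Xi\varphi\to0$ weakly, uniformly over $\|\Xi\|_{\rm F}\le1$.*
3. *If the impulse response $d$ of $D$ lies in a bounded subset of $C^2[0,\tau]$, then*

$$\operatorname{dist}_{2n}(K(D))\ge|d(\tau)|\Big(\sum_{2n+2\ell<j\le M}\nu_j^{-2}\Big)^{1/2}-O(1/n).$$

*Proof.* Put $\xi(s,t)=\sum\Xi_{ij}u_i(s)u_j(t)$. The impulse response of $\varphi^\top\Xi\varphi$ is $\int\xi(s,t-s)\,ds$, an integral over an interval of length at most $\tau$. The Cauchy–Schwarz inequality gives the first bound. Bessel's inequality gives $\sum_j|\varphi_j(i\omega)|^2\le\tau$, and therefore

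$$N^2=\frac1{2\pi}\int\Big(\sum_j|\varphi_j(i\omega)|^2\Big)^2d\omega\le\tau M .$$

For fixed $F$, the numbers $\langle\varphi_i\varphi_j,F\rangle$ are the coefficients of $f(s+t)\in L^2([0,\tau]^2)$ in the system $u_i(s)u_j(t)$. Their square sum over $i,j>\ell$ tends to zero. This proves the second claim.

Finally, $K(D)$ is a compression of the Hankel operator

$$(\mathsf H_du)(s)=\int_0^{\tau-s}d(s+t)u(t)\,dt$$

on $L^2(0,\tau)$. Direct integration gives $\mathsf H_1u_j=(-1)^{j+1}u_j/\nu_j$. The function $d-d(\tau)$ vanishes at $\tau$. Differentiating twice shows that its Hankel operator maps $L^2$ boundedly into the Sobolev space $W^{2,2}(0,\tau)$. Its singular values are thus $O(j^{-2})$, and it lies within Hilbert–Schmidt distance $O(\ell^{-3/2})=O(1/n)$ of an operator of rank $\ell$.

Consequently, $\operatorname{dist}_{2n}(K(D))$ is at least $\operatorname{dist}_{2n+\ell}$ of the diagonal matrix with entries $\pm d(\tau)/\nu_j$, less $O(1/n)$. The Eckart–Young theorem gives the third claim. ∎

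These $\varphi_j$ are not rational. However, they lie in the Hardy space $H^4$, where they can be approximated by real, stable, strictly proper rational functions. Products then converge in $\mathcal H_2$. For each $n$, we replace $\varphi$ by a rational family so close that $\varphi^\top\Xi\varphi$ changes by at most $n^{-2}\|\Xi\|_{\rm F}$. This does not affect the asymptotic estimates below.

*Proof of the randomized lower bound in Theorem 1.1.* Take $M=4n$ and $y(\theta)=\nabla g_\theta(\tau)/|\nabla g_\theta(\tau)|^2$, so that $d_\theta(\tau)=1$. Lemma 5.2 gives $\operatorname{dist}_{2n}(K(D_\theta))\ge cn^{-1/2}$ and $N=O(\sqrt n)$. Lemma 5.1 gives $e_n^{\rm ran}\ge c/n$. ∎

*Proof of the deterministic lower bound in Theorem 1.1.* Take $M=n^2$. Fix a rational $H_1$ in the interior of $\mathcal U$ and a number $\rho$ with

$$0<\rho<\sqrt{\eta^2-\|H_1-H_0\|^2}.$$

With all quantities evaluated at $H_1$ and $\theta(H_1)$, put

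$$Y=\gamma^{-1}\nabla G^\top\Lambda^{-1}\nabla g(\tau),\qquad D=\nabla G^\top\Lambda^{-1}\langle\nabla G,Y\rangle_W .$$

Then $\|Y\|_W=1$ and $d(\tau)=\gamma$. For any $F$, with $\beta=\langle F,\nabla G\rangle_W$,

$$\|\nabla G^\top\Lambda^{-1}\beta\|_W\ge\langle\nabla G^\top\Lambda^{-1}\beta,Y\rangle_W=\langle F,D\rangle_W. \tag{5.3}$$

Run the algorithm with $\Xi=0$ to obtain $\Pi_L$ and $\Pi_R$. Now set

$$\Xi=\frac{\rho}{\sqrt\tau}\,\frac{\Pi_LK(D)\Pi_R}{\|\Pi_LK(D)\Pi_R\|_{\rm F}},\qquad F=\varphi^\top\Xi\varphi .$$

The algorithm receives identical answers for $H_1+F$ and $H_1-F$. By Lemma 5.2, $\|F\|\le\rho+o(1)$ and $F\to0$ weakly. Hence both systems lie in $\mathcal U$ for large $n$. Compactness of $\mathcal D$ also gives $|F|_*\to0$.

By (5.1) and Lemma 5.2,

$$\langle F,D\rangle_W\ge(1-o(1))\frac{\rho\gamma}{\pi}\sqrt{\frac{\tau}{2n}} .$$

The linear term in Lemma 2.1 has norm comparable to $|\beta|$, so the remainder is negligible relative to it. By (5.3),

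$$\|G(H_1+F)-G(H_1-F)\|_W\ge(2-o(1))\langle F,D\rangle_W .$$

The common output misses one of these targets by at least half their distance. Rational functions are dense and $\gamma$ is continuous, so the supremum of $\rho\gamma(H_1)$ over our choices is $\Gamma$. ∎

### 5.3. Frequency-Limited Problem

We need many functions that remain independent near one band edge. Let $\|\cdot\|_4$ denote the $H^4$ norm. The appendix proves the following.

**Lemma 5.3.** *For large $m$, there are rational $\psi_1,\dots,\psi_m\in\mathcal H_2$ that are orthonormal in $L^2$ of the real interval $(0,2)$ and satisfy $\|\psi_j\|_4^2\le Q:=Cm^4e^{\pi\sqrt m}$.*

*Proof of the lower bound in Theorem 1.2.* Let $m=\lfloor n/J\rfloor+1$. For each of the $2J$ endpoints $\omega$ of $\Omega$, define

$$\varphi_{\omega,j}(z)=(1+\zeta)^{-\ell}\psi_j(\ell\zeta),\qquad\zeta=z-i\omega .$$

This gives $M=2Jm>2n$ functions, and $N\le MQ$.

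Take $D_\theta=1/q$, the derivative of $G_\theta$ in the constant coefficient of $p$. We study the matrix

$$K=\frac1{2\pi i}\int_{i\Omega}\frac{\varphi(z)\varphi(z)^\top}{q(-z)}\,dz .$$

The functions for $\omega$ and $-\omega$ are conjugates, so a unitary change of basis makes the family real. This preserves $N$ and the singular values of $K$, and turns $K$ into $K(D_\theta)$.

Choose $x_0>0$ so that the disks $|z-i\omega|\le x_0$ are disjoint and

$$|q(-i\omega)/q(-z)-1|\le1/2$$

on each disk, for every $\theta\in\Theta$. When $\operatorname{Re}\zeta\ge0$ and $|\zeta|\ge x_0$, we have $|1+\zeta|^{-\ell}\le e^{-c\ell}$. By Hölder's inequality, the entries of $K$ that couple different endpoints are $O(Qe^{-c\ell})$. In a diagonal block, the same bound holds for the part of the integral outside the corresponding disk.

Inside that disk, $i\Omega$ is a vertical radius. Deform it into the horizontal radius and a quarter circle. The quarter circle contributes $O(Qe^{-c\ell})$, by the standard bound $|\psi_j(\ell\zeta)|^2\le CQ(\operatorname{Re}\zeta)^{-1/2}$. Up to these errors, the block is $\pm(2\pi i\,q(-i\omega))^{-1}$ times the matrix with entries

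$$\int_0^{x_0}(1+x)^{-2\ell}\,\psi_j(\ell x)\psi_k(\ell x)\,\frac{q(-i\omega)}{q(-i\omega-x)}\,dx .$$

The last factor has real part at least $1/2$. Restricting to $0<x<2/\ell$ and using orthonormality, we see that the Hermitian part of this matrix is at least $e^{-4}(2\ell)^{-1}I$.

Since $\ell/\sqrt n\to\infty$, it follows that

$$\operatorname{dist}_{2n}(K)\ge\sigma_{\min}(K)\ge c/\ell-O(MQe^{-c\ell})\ge c'/\ell .$$

Lemma 5.1 now gives $e_n\ge e_n^{\rm ran}\ge c\,\ell^{-1}m^{-5}e^{-\pi\sqrt m}$. ∎

### 5.4. Systems with Fast Roll-Off

The hard systems of subsection 5.2 carry energy at high frequencies. Requiring decay of any fixed polynomial order still leaves a cost that grows like a power of $1/\epsilon$.

**Proposition 5.4.** *Let $H_0$ be rational and let $k\ge1$ be an integer. If $\mathcal U$ is replaced by its subset $\{H:\|(1+z)^{2k}(H-H_0)\|\le\eta\}$, then the time-limited problem has $e_n^{\rm ran}\ge c\,n^{-2k-1}$.*

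*Proof.* Repeat the proof of Lemma 5.1 with $H=H_0+(1+z)^{-2k}\varphi^\top\Xi\varphi$ and $d_\theta(\tau)=1$. Lemma 1.3 applies to the family $(1+z)^{-k}\varphi$, while $N$ is computed from $\varphi$.

The Hankel kernel $d$ is replaced by the smooth function

$$\int_0^{\tau-t}\frac{s^{2k-1}e^{-s}}{(2k-1)!}\,d(t+s)\,ds=\frac{(\tau-t)^{2k}}{(2k)!}+O\big((\tau-t)^{2k+1}\big).$$

Up to a reflection, the Hankel operator of the leading term is $(2k+1)$-fold integration. Its singular values have order $j^{-2k-1}$. The operator of the remainder maps into $W^{2k+2,2}$, so its singular values are $O(j^{-2k-2})$.

Form $\varphi$ from the first $4n$ eigenfunctions of the leading operator, with rational approximation as before. Then $N=O(\sqrt n)$, because that bound used only orthonormality. Approximating the remainder by an operator of rank $n$ gives

$$\operatorname{dist}_{2n}(K)\ge cn^{-2k-1/2}-O(n^{-2k-3/2}).$$

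Dividing by $N$ proves the claim. ∎

## 6. Conclusion

Projection onto sample kernels extends to both limited norms, but the cost changes. In the worst case, each positive band edge costs about $\pi^{-2}\log^2(1/\epsilon)$ queries. A time cutoff costs order $\epsilon^{-2}$, or order $\epsilon^{-1}$ with random samples. Neither adaptivity nor linear solves with the FOM lower these costs.

The bounds do not rule out faster convergence for a particular system, or for a class with bounded dimension or bandwidth. The sharp constant for randomized time-limited reduction remains open.

## Appendix A

### A.1. Proof of Lemma 4.1

Put $\tilde f(t)=f(t)-f(0)e^{-2at}$ and $u(t)=e^{at}\tilde f(t)$, both extended by zero to $t<0$. The periodization $u^\sharp(t)=\sum_{k\in\mathbb Z}u(t+kL)$ has Fourier coefficients $L^{-1}\widetilde F(-a+i\omega_j)$, where $\omega_j=2\pi j/L$. Let $u_n^\sharp$ be its partial sum over $|j|\le n$.

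The transform of $f(0)e^{-2at}+e^{-at}u_n^\sharp(t)$ lies in the range of $P$. This function differs from $f$ by

$$e^{-at}(u-u^\sharp)+e^{-at}(u^\sharp-u_n^\sharp). \tag{A.1}$$

Consider the first term. The translate with index $k<0$ contributes $e^{-a|k|L}\tilde f(t-|k|L)$. The translate with $k>0$ contributes a function of modulus $|f(0)|e^{-akL}e^{-2at}$. The first term thus has norm $O(e^{-aL})=O(n^{-\alpha L/\tau})$.

For the second term, two integrations by parts give

$$\widetilde F(-a+i\omega)=-f(\tau)e^{a\tau}\frac{e^{-i\omega\tau}}{i\omega}+O\Big(\frac{ae^{a\tau}}{\omega^2}\Big).$$

By Parseval's identity on each period, the remainder contributes $O(ae^{a\tau}n^{-3/2})$ to the norm of (A.1). The leading part contributes the function $-f(\tau)e^{-ax}s_n(x)$, where

$$x=t-\tau,\qquad s_n(x)=\sum_{j>n}\frac{\sin\omega_jx}{\pi j}.$$

The integral of $s_n^2$ over one period is at most $L/(2\pi^2n)$. Summation by parts gives $|s_n(x)|\le C/(n\operatorname{dist}(x,L\mathbb Z))$. We split $\int_{-\tau}^\infty e^{-2ax}s_n^2\,dx$ into three parts.

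- On $[-\tau,-a^{-2}]$, the integral is $O(a^4n^{2\alpha-2})=o(1/n)$, since $L>\tau$ and $\alpha<1/2$.
- On $[-a^{-2},L/2]$, it is at most $e^{2/a}L/(2\pi^2n)$.
- On $[L/2,\infty)$, it is $O(e^{-aL}/n)$.

Combining these estimates proves the lemma. ∎

### A.2. Proof of Lemma 4.2

This proof and the next use the function $\chi(s)=\log\coth(|s|/2)$, which satisfies

$$-\log|b_x(e^{-s})|=\chi(s+\log x),\qquad\int_{\mathbb R}\chi=\pi^2/2. \tag{A.2}$$

Let $R=\sqrt\kappa$. Take $s_j=2\kappa-2\pi\sqrt j$ for those $j\ge1$ with $s_j\ge-R$. There are $m=(1+o(1))\kappa^2/\pi^2$ of them. Set $x_j=e^{-s_j}$ and $B=\prod_j b_{x_j}$.

For $s\ge-R$, the number of $s_j\ge s$ differs by at most one from $\int_s^\infty\nu$, where $\nu(s)=\max(\kappa-s/2,0)/\pi^2$. The truncation $\chi_R=\min(\chi,R)1_{[-R,R]}$ is even, has total variation $2R$, and has integral $\pi^2/2-o(1)$. Hence, for $0\le s\le2\kappa$,

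$$\sum_j\chi(s-s_j)\ge(\chi_R*\nu)(s)-2R\ge\tfrac12(\kappa-s/2)-o(\kappa).$$

For $s>2\kappa$, we use $|B|\le1$. Together these give

$$x^{1/2}B(x)^2\le e^{-\kappa+o(\kappa)}\qquad(0<x\le1). \tag{A.3}$$

Put $w(x)=\prod_j(x+x_j)$. Let $X$ be the $m+1$ Gauss nodes for the weight $1/(xw^2)$ on $[e^{-2\kappa},1]$. They give a rule for $\int dx$ over this interval with positive weights. The rule is exact for $1/x$ and for every $u/w^2$ with $u$ a polynomial of degree less than $2m$.

Decompose $F$ orthogonally as $u/w^2+B^2F_2$, with $\|F_2\|\le\|F\|$. The bound $|F_2(x)|\le(2x)^{-1/2}\|F\|$ and (A.3) give

$$|B(x)^2F_2(x)|\le e^{-\kappa+o(\kappa)}\|F\|/x .$$

Both the integral and the quadrature sum of this term are therefore at most $2\kappa e^{-\kappa+o(\kappa)}\|F\|$ in modulus. The quadrature sum of $F$ is zero, so this bounds the integral of $F$ over $[e^{-2\kappa},1]$. The interval $(0,e^{-2\kappa})$ contributes at most $\sqrt2e^{-\kappa}\|F\|$. ∎

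### A.3. Proof of Lemma 5.3

Let $\kappa=\pi\sqrt m$. Choose $x_1,\dots,x_m\in(0,1]$ to maximize

$$\prod_jx_j^{1/2}\prod_{j<k}b_{x_j}(x_k)^2 .$$

The maximum is attained at distinct points. Put $B=\prod_j b_{x_j}$, $B_j=B/b_{x_j}$, and $\delta_j=|B_j(x_j)|$.

Each $x_j$ maximizes $x^{1/2}B_j(x)^2$ on $(0,1]$. Substitute $x=e^{-s}$. By (A.2), the negative logarithm of this function has mean at most $\kappa/2+\pi^2m/(2\kappa)=\kappa$ over $0\le s\le2\kappa$. Thus

$$x_j^{1/2}\delta_j^2\ge e^{-\kappa}. \tag{A.4}$$

Let $\psi$ lie in the real span of the functions $(z+x_j)^{-1}$, with $\|\psi\|_4=1$. Partial fractions give

$$\frac{\psi(z)}{B(z)}=\sum_j\frac{2x_j\psi(x_j)}{B_j(x_j)(z-x_j)} .$$

Taking $L^4$ norms on the imaginary axis, we find an index $j$ with $x_j^{1/4}|\psi(x_j)|\ge c\delta_j/m$.

The function $u(\zeta)=x_j^{1/4}\psi(x_j(1+\zeta/2))$ is bounded by an absolute constant on the unit disk, because $|\psi(z)|\le C(\operatorname{Re}z)^{-1/4}$. Its Taylor polynomial $u_m$ of degree $m$ is within $C2^{-m}$ of it on $I=[-\frac12,\frac12]$. Expansion in Legendre polynomials gives $|u_m(0)|\le(m+1)\|u_m\|_{L^2(I)}$. Since $\delta_j\ge e^{-\kappa/2}$, for large $m$ we obtain

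$$\|u\|_{L^2(I)}\ge\frac{c\delta_j}{m(m+1)}-C2^{-m}\ge\frac{c'\delta_j}{m^2}.$$

Changing variables and using (A.4) yields

$$\int_0^2\psi^2\,dx\ge\tfrac12x_j^{1/2}\|u\|_{L^2(I)}^2\ge cm^{-4}e^{-\kappa}.$$

Any basis of this span that is orthonormal in $L^2(0,2)$ therefore has the required norms. ∎
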